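# The Number of Points Needed for Perfect Simulation of Locally Stable Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite point processes with a non-increasing density with respect to a mixed binomial process are considered. It is asked how many points a perfect simulation algorithm must examine if it knows the density only through its values on configurations formed from these points; evaluations and arithmetic are not counted. For every reference count distribution with finite mean and an atom at zero, the smallest worst-case mean number of points is determined within universal constant factors. For a Poisson reference with mean $\beta$ the order is $\beta+\beta^2$, whereas dominated coupling from the past may use exponentially many points. Furthermore, a single realisation of the reference process is shown to suffice for all compound geometric count distributions, but for no non-degenerate log-concave one except the geometric.

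## 1 Introduction

Algorithms for perfect simulation of spatial point processes commonly generate a supply of random points, evaluate an unnormalised density $\phi$ on configurations formed from the supply, and return one of these configurations. Dominated coupling from the past (Kendall & Møller 2000) and the clan of ancestors (Fernández, Ferrari & Garcia 2002) both have this form.

Berthelsen & Møller (2002) study such algorithms when $\phi$ is non-increasing and the reference process consists of independent points whose number follows a distribution $\pi$. The choice of $\pi$ has a striking effect. If $\pi$ is log-convex, their birth-and-catastrophe sampler needs just one realisation of the reference process, however strong the interaction. If $\pi$ is Poisson with mean $\beta$, that sampler does not apply, and the basic form of dominated coupling from the past makes at least $e^\beta$ jumps on average. Upper and lower processes do not help in the worst case: when the hard core distance exceeds the diameter of the window, the upper process equals the dominating process until the latter is empty.

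In this contribution we ask how much of this difference is due to the algorithms and how much to $\pi$. Let $M(\pi)$ be the least mean number of points with which one algorithm can simulate perfectly from every non-increasing density. When $\pi$ has finite mean and $\pi_0>0$, we determine $M(\pi)$ within universal constant factors (Theorem 1). In the Poisson case the order is $\beta+\beta^2$, at any strength and range of interaction. The upper bound comes from a new sampler which splits a pool of points into two halves. The lower bound holds even if the points are placed adaptively. We also show that the restriction $\alpha\le1$ on the negative binomial shape parameter in the birth-and-catastrophe sampler cannot be removed by any other way of thinning the reference pattern (Theorem 2).

We stress that points are counted, not operations. The new sampler sums over subsets of its pool, so its running time is in general exponential.

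The closest earlier work is that of Friedrich, Göbel, Katzmann, Krejca & Pappik (2025). For repulsive pair potentials and a Poisson reference they obtain *approximate* samples from a random pool, whose size is of order $\beta^2$ times a power of the inverse error. They note that $\beta^2$ is needed for their hard core approximation of the partition function, which does not restrict other algorithms. The cost bounds for the perfect samplers of Moka, Juneja & Mandjes (2021) and Anand, Göbel, Pappik & Perkins (2023) concern hard spheres or require spatial mixing. Hofer-Temmel & Houdebert (2019) obtain a Gibbs process by explicit thinning of a Poisson process, but their retention probabilities involve partition functions. Our problem is also related to Bernoulli factories (Keane & O'Brien 1994), with the unknown coin replaced by an unknown function on finite sets.

Section 2 fixes the setting, states the main result and gives examples. Section 3 constructs the sampler, and Section 4 proves the lower bound. Finally, Section 5 treats thinning of a single reference pattern.

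## 2 Samplers and count distributions

Let $\lambda$ be a diffuse probability measure on a Polish space $S$, and let $\lambda_n$ be the distribution of a set of $n$ independent points from $\lambda$. For a distribution $\pi$ on $\mathbb N_0$, set $\nu_\pi=\sum_n\pi_n\lambda_n$ and $\Pi_n=\pi_0+\dots+\pi_n$. The following is assumed throughout.

**Conditions:**

(i) $\pi_0>0$, and $\pi$ has finite mean $\mu$.

(ii) $\phi$ is a measurable function from the finite subsets of $S$ to $[0,\infty)$, with $\phi(\emptyset)>0$ and $\phi(x\cup\xi)\le\phi(x)$.

The target distribution is $\kappa\propto\phi\,\nu_\pi$. Condition (ii) is local stability in the sense of Berthelsen & Møller (2002). For Poisson $\pi$ it is ordinary local stability, with the stability constant absorbed into $\beta$.

A *sampler* knows $S$, $\lambda$ and $\pi$. It selects points of $S$ one at a time, by any measurable randomised rule, and is told the value of $\phi$ on every subset of the points selected so far. After $\tau$ points it stops and returns a subset of them. It is *perfect* if the output follows $\kappa$ for every $\phi$ satisfying (ii). Define
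$$M(\pi)=\inf_{\text{perfect samplers}}\ \sup_\phi\ \mathbb E\tau .$$
A *thinning rule for $\nu_\sigma$* is a sampler which simply selects one realisation of $\nu_\sigma$, where the count distribution $\sigma$ does not depend on $\phi$.

For $1\le R_1\le\dots\le R_n$, call $(t_1,\dots,t_n)$ *feasible for $R$* if
$$t_1\ge\dots\ge t_n\ge0\quad\text{and}\quad\prod_{i\le j}(1+t_i)\le R_j,\quad j=1,\dots,n. \tag{1}$$
Let $\theta(R)$ be the maximum of $t_1+\dots+t_n$ over feasible sequences, and set
$$\theta_n=\theta\Big(\frac{\Pi_n}{\Pi_{n-1}},\dots,\frac{\Pi_n}{\Pi_0}\Big),\qquad \Theta=\sup_{n\ge1}n\theta_n. \tag{2}$$

**Theorem 1.** *There are universal constants $0<c<C<\infty$ such that, for every $\pi$ satisfying (i),*
$$c(\mu+\Theta)\le M(\pi)\le C(\mu+\Theta).$$
*The upper bound is attained by a thinning rule.*

Below, $\asymp$ means equality within universal constant factors. No attempt is made to optimise these.

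**Remarks:**

(a) Taking $t=(R_1-1,0,\dots,0)$, or taking all $t_i$ equal to $\min_jR_j^{1/j}-1$, gives
$$\theta(R)\ge R_1-1,\qquad \theta(R)\ge\min_j\,(n/j)\log R_j. \tag{3}$$

(b) In (2) every feasible sequence has $t_1\le\pi_n/\Pi_{n-1}$, so $\theta_n\le n\pi_n/\Pi_{n-1}$. If $\Pi_n/\Pi_{n-1}$ is non-increasing, the constant sequence with this value is feasible, and
$$\Theta=\sup_{n\ge1}\,n^2\pi_n/\Pi_{n-1}. \tag{4}$$
This covers all log-concave and all non-increasing $\pi$.

(c) If $n\ge4\mu$, then $n\theta_n\le8\mu$. Indeed, Markov's inequality gives $1-\Pi_{\lfloor n/2\rfloor}\le2\mu/n\le1/2$. The constraint with $j=\lceil n/2\rceil$ then gives $\sum_it_i\le2\sum_{i\le j}t_i\le2(1/\Pi_{\lfloor n/2\rfloor}-1)\le8\mu/n$. In particular, $\Theta<\infty$.

**Example 1:** Suppose that $(i+1)\pi_{i+1}=(a+qi)\pi_i$ with $a>0$ and $0\le q<1$, so $\mu=a/(1-q)$. This is the Poisson distribution if $q=0$ and $a=\beta$, and the negative binomial distribution with shape $\alpha$ if $a=\alpha q$. It is log-concave or non-increasing, so (4) applies. Summing the recursion gives $n\pi_n=\sum_{i<n}(a-(1-q)i)\pi_i$, whence
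$$a-(1-q)(n-1)\le n\pi_n/\Pi_{n-1}\le a. \tag{5}$$
Taking $n=\lceil\mu/2\rceil$ gives $\Theta\ge a\mu/4$, and (c) gives $\Theta\le\max\{4a\mu,8\mu\}$. Hence
$$M(\pi)\asymp\beta+\beta^2\ \ \text{(Poisson)},\qquad M(\pi)\asymp\mu(1+\alpha q)\ \ \text{(negative binomial)}.$$

**Example 2:** Let $\pi$ be Poisson with mean $\beta$, conditioned to be at most $r$, where $1\le r\le\beta/2$. Then (5) holds for $n\le r$ with $a=\beta$ and $q=0$, so $M(\pi)\asymp r\beta$. Thus, for a hard core process in a fixed bounded window, a number of points linear in the activity suffices.

**Example 3:** Let $\pi_0=\epsilon\le1/2$ and $\pi_n=1-\epsilon$. Here (4) fails for $n>1$. We have $\theta_n=1/\epsilon-1$, and $\theta_k=0$ for $k\ne n$. So $M(\pi)\asymp n/\epsilon$, and rejection sampling is optimal within a constant factor.

## 3 Perfect simulation from split pools

### 3.1 Description and construction

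Let $m=\min\{n:\Pi_n\ge1/2\}$; by Markov's inequality, $m\le2\mu$. For a finite set $A\subset S$ with $|A|\ge m$, let $U_n(A)$ be the average of $\phi$ over the $n$-point subsets of $A$. This is a $U$-statistic (Hoeffding 1948). Set
$$\hat Z(A)=\sum_{n=0}^m\pi_nU_n(A)\ \ge\ \pi_0\phi(\emptyset).$$
By (ii), $U_n(A)$ is non-increasing in $n$. Therefore $U_m(A)\le2\hat Z(A)$.

Suppose that $L\ge m$ is an integer such that, for every $\phi$ and every $A$ with $|A|=2L$,
$$\binom{2L}{L}^{-1}\sum_{D\subseteq A,\ |D|=L}\frac{\hat Z(D)}{\hat Z(A\setminus D)}\le4. \tag{6}$$
Such an $L$ is found in Section 3.2.

A *pool* consists of $A\sim\lambda_{2L}$ and, independently, $N\sim\pi$ and a set $T$ of $\max\{N-m,0\}$ independent points from $\lambda$. To each half $D$ of $A$ we attach the measure
$$w_D=\sum_{n=0}^m\frac{\pi_n}{\binom Ln}\sum_{y\subseteq D,\ |y|=n}\phi(y)\,\delta_y+\frac{\mathbb 1[N>m]}{\binom Lm}\sum_{y\subseteq D,\ |y|=m}\phi(y\cup T)\,\delta_{y\cup T},$$
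and to the pool we attach
$$w=\binom{2L}L^{-1}\sum_D\frac{w_D}{\hat Z(A\setminus D)}.$$

The total mass $\|w_D\|$ lies between $\hat Z(D)$ and $\hat Z(D)+U_m(D)\le3\hat Z(D)$. Pairing each $D$ with its complement shows that the left side of (6) is at least 1. Thus
$$1\le\|w\|\le12. \tag{7}$$

Now label the points of $A$ and fix the labels belonging to $D$. Then $\mathbb Ew_D=\phi\,\nu_\pi$, and $w_D$ is independent of $A\setminus D$. Consequently
$$\mathbb Ew=\mathbb E\big[1/\hat Z(A\setminus D)\big]\,\phi\,\nu_\pi\ \propto\ \kappa. \tag{8}$$
Weighting a sample by an unbiased estimate of a normalising constant is the principle of pseudo-marginal methods (Andrieu & Roberts 2009). Here the division by an independent estimate makes the weights bounded, and it introduces no bias.

The algorithm is as follows:

(I) generate $J$ with $\mathbb P(J=j)=\frac1{12}(\frac{11}{12})^{j-1}$, $j\ge1$, and $J$ independent pools;

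(II) inspect the pools in order, accepting each of the first $J-1$ with probability $(\|w\|-1)/11$ and the last with probability 1, and stop at the first acceptance;

(III) return a configuration drawn from $w/\|w\|$ for the accepted pool.

A pool which is reached is the last one with probability $1/12$, so it is accepted with probability $\frac1{12}+\frac{11}{12}\cdot\frac{\|w\|-1}{11}=\|w\|/12$. This is rejection sampling, and by (8) the output follows $\kappa$.

The points generated in (I) form a mixed binomial process whose count distribution does not depend on $\phi$. Its division into pools can be generated conditionally on the total count, so we have a thinning rule. The mean number of points is at most
$$24L+12\mu. \tag{9}$$

### 3.2 The size of the pool

If $m=0$, then (6) holds with $L=0$, and (9) proves the upper bound in Theorem 1. Assume henceforth that $m\ge1$, so $\mu\ge1/2$.

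#### 3.2.1 Deleting one point at a time

Fix $A$ with $\ell=|A|>2m$. Write $U_n=U_n(A)$, $\hat Z=\hat Z(A)$, and $\langle\cdot\rangle$ for the average over $A$. For $1\le n\le m$ with $U_n>0$, let $X_n$ be an $n$-point subset of $A$ chosen with probability proportional to $\phi$, and set
$$f_n(\xi)=(\ell/n)\,\mathbb P(\xi\in X_n),\qquad\chi_n^2=\langle(f_n-1)^2\rangle .$$
Note that $\langle f_n\rangle=1$. Indices with $U_n=0$ are omitted from sums involving $f_n$ or $\chi_n$. Define
$$\Lambda(A)=\frac1{\hat Z}\sum_{n=1}^m\pi_nU_n\,n\chi_n. \tag{10}$$

**Lemma 1.** *If $\Lambda(A)^2\le V$ for all $\phi$ and all $A$ with $|A|>2m$, then (6) holds with $L=2m+\lceil4V\rceil$. Consequently $M(\pi)\le96V+156\mu$.*

*Proof.* Let $\ell=|A|>L$ and $\Delta(\xi)=\hat Z(A\setminus\xi)/\hat Z(A)-1$. Counting the subsets which avoid $\xi$ gives
$$U_n(A\setminus\xi)-U_n=-\frac n{\ell-n}\,U_n\,(f_n(\xi)-1).$$
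Hence $\langle\Delta\rangle=0$, which is the reversed martingale property of $U$-statistics. By Minkowski's inequality,
$$\sum_{\xi\in A}\Delta(\xi)^2\le\frac{\ell\,\Lambda(A)^2}{(\ell-m)^2}\le\frac V{\ell-2m}\le\frac14 .$$
So $|\Delta|\le1/2$ and $\langle\Delta^2\rangle\le1/(4L)$. Since $(1+u)^{-2}\le1-2u+8u^2$ for $u\ge-1/2$,
$$\langle(1+\Delta)^2\rangle\le e^{1/(4L)},\qquad\langle(1+\Delta)^{-2}\rangle\le e^{2/L}.$$

Start now with $|A|=2L$ and delete $L$ uniformly chosen points in succession. The remaining half $D$ is uniform, and
$$\mathbb E\hat Z(D)^2\le e^{1/4}\hat Z(A)^2,\qquad \mathbb E\hat Z(D)^{-2}\le e^2\hat Z(A)^{-2}.$$
As $A\setminus D$ is also uniform, the Cauchy–Schwarz inequality bounds the left side of (6) by $e^{9/8}<4$. The last claim follows from (9), since $m\le2\mu$ and $1\le2\mu$. ∎

To bound $\Lambda(A)$ we use the following estimate, where $(n)_j=n(n-1)\cdots(n-j+1)$. For every $y\subseteq A$ with $|y|=j\le n$,
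$$\mathbb P(y\subseteq X_n)\le R_j\,\frac{(n)_j}{(\ell)_j},\qquad\text{where }R_j=U_{n-j}/U_n. \tag{11}$$
To see this, take a uniform $(n-j)$-point subset $y'$ of $A$, and enlarge $y\cup y'$ by uniformly chosen points to an $n$-point set $x$. By symmetry, $x$ is uniform among the $n$-point sets containing $y$, and $\phi(x)\le\phi(y')$. So the average of $\phi$ over these sets is at most $U_{n-j}$. They form the fraction $(n)_j/(\ell)_j$ of all $n$-point sets, which gives (11).

#### 3.2.2 The simple case

Let $W=\max_{1\le n\le m}n^2\pi_n/\Pi_{n-1}$. By (11), $f_n\le R_1$, and so $\chi_n^2\le(U_{n-1}-U_n)/U_n$. The Cauchy–Schwarz inequality gives
$$\big(\hat Z\Lambda(A)\big)^2\le\Big(\sum_{n=1}^m\frac{n^2\pi_n}{\Pi_{n-1}}\,\pi_nU_n\Big)\Big(\sum_{n=1}^m\Pi_{n-1}(U_{n-1}-U_n)\Big)\le W\hat Z^2,$$
because the second sum equals $\hat Z-\Pi_mU_m$. Hence, for every $\pi$,
$$M(\pi)\le96W+156\mu. \tag{12}$$
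This proves the upper bound in Theorem 1 whenever (4) holds. For instance, in the Poisson case with $\beta=100$ we have $m=100$, and $W\le10^4$ by (5). So on average fewer than $10^6$ points suffice for any $\phi$, as against $e^{100}$ jumps.

#### 3.2.3 The general case

Example 3 shows that (12) can be too large by a factor $n$. We therefore use (11) for all $j$, first for one size $n$ and then in the sum (10).

**Lemma 2.** *Let $1\le R_1\le\dots\le R_n$, and let $X$ be a random $n$-point subset of an $\ell$-point set $A$ which satisfies the inequalities in (11). Put $f(\xi)=(\ell/n)\mathbb P(\xi\in X)$. Then*
$$n\langle(f-1)^2\rangle\le1600\,(1+\theta(R)).$$

*Proof.* Write $\theta=\theta(R)$ and $K=128$. We treat moderate and large values of $f$ separately.

*Moderate values.* Let $y$ be a uniform $j$-point subset of $X$. By (11), $y$ takes each value with probability at most $R_j/\binom\ell j$. By Maclaurin's inequality, the average of $\prod_{\xi\in y}f(\xi)$ over all $j$-point subsets of $A$ is at most $\langle f\rangle^j=1$. Jensen's inequality now gives
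$$j\langle f\log f\rangle=\mathbb E\log\prod_{\xi\in y}f(\xi)\le\log R_j .$$
Thus $n\langle f\log f\rangle\le\theta$ by (3). The function $u\log u-u+1$ is non-negative, and it is at least $(u-1)^2/(4K)$ on $[0,2K]$. Therefore
$$n\langle(f-1)^2\,\mathbb 1[f\le2K]\rangle\le4K\theta. \tag{13}$$

*Large values.* Let $v_i=R_12^{-i}$, and consider only the indices $i\ge1$ with $v_i\ge K$. Set
$$H_i=\{\xi:v_i<f(\xi)\le2v_i\},\qquad n_i=|X\cap H_i|,\qquad\bar n_i=\mathbb En_i\ge v_i\,n|H_i|/\ell .$$
Let $Y=\sum_iv_in_i$ and $B=\mathbb EY$. Since $f\le R_1$, the sets $H_i$ cover $\{f>2K\}$, so
$$n\langle(f-1)^2\,\mathbb 1[f>2K]\rangle\le2B. \tag{14}$$

Fix $s\ge1/2$, and call $i$ *active* if $n_i\ge\max\{i,s\bar n_i\}$. The inactive indices contribute at most $\sum_iv_i(i+s\bar n_i)\le2R_1+sB$ to $Y$.

Suppose that $Y>2R_1+sB+K\theta$. For each active $i$, in increasing order, write down $n_i$ copies of $v_i/K$, and pad the list with zeros to length $n$. This sequence is non-increasing and has sum greater than $\theta$, so it violates (1). Let $j$ be the first violated constraint. As $R$ is non-decreasing, the first $j$ entries are non-zero, and hence at least 1. If $k_i$ of them come from index $i$, then
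$$\rho(k):=R_j\Big/\prod_i(2v_i/K)^{k_i}<1 .$$
Here $j\ge2$, since $2v_i/K\le R_1$. Let $p$ be the largest index with $k_p>0$. Any other index with $k_i>0$ has $i\le n_i=k_i\le j$.

Call a vector $k$ a *witness of order $j$* if $\sum_ik_i=j\ge2$, $\rho(k)<1$, and all indices in its support except possibly the largest are at most $j$. Say that it *occurs* if $n_i\ge\max\{k_i,s\bar n_i\}$ on its support. We have shown that some witness occurs.

When $k$ occurs, $(n_i)_{k_i}\ge(n_i/e)^{k_i}\ge(s\bar n_i/e)^{k_i}$. On the other hand, by (11),
$$\mathbb E\prod_i(n_i)_{k_i}\le R_j\prod_i(n|H_i|/\ell)^{k_i}\le R_j\prod_i(\bar n_i/v_i)^{k_i}.$$
By Markov's inequality, $k$ occurs with probability at most $(2e/(sK))^j\rho(k)$. (If $\bar n_i=0$ for some $i$ in the support, the probability is zero.)

Group the witnesses of order $j$ according to the value $k_p$ and the entries before position $p$. A group is described by $j+1$ non-negative integers with sum $j$, so there are at most $\binom{2j}j\le4^j$ groups. Within a group only $p$ varies, and $\rho(k)$ at least doubles when $p$ increases. As $\rho(k)<1$, its sum over a group is at most 2. Hence
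$$\mathbb P(Y>2R_1+K\theta+sB)\le2\sum_{j\ge2}\Big(\frac{8e}{sK}\Big)^j\le\frac1{8s^2}.$$
Integrating over $s\ge1/2$ gives $B\le2R_1+K\theta+B/2+B/4$. By (3), $B\le8+(8+4K)\theta$. Now add (13) and (14). ∎

**Lemma 3.** *For $1\le n\le m$ with $U_n>0$, let $\tilde\theta_n=\theta(U_{n-1}/U_n,\dots,U_0/U_n)$. Then*
$$\sum_{n=1}^m\pi_nU_n\sqrt{n(1+\tilde\theta_n)}\le\sqrt{12e(\Theta+m)}\ \hat Z .$$

*Proof.* Set $K_n=\max\{e,\ \tilde\theta_n/(2+2\Theta/n)\}$, so that $n(1+\tilde\theta_n)\le3K_n(\Theta+m)$. Further set
$$g_n=\Pi_nU_n,\qquad\omega_n=\pi_n/\Pi_n,\qquad\bar g_n=\max_{0\le k\le n}g_k\,e^{-(\omega_{k+1}+\dots+\omega_n)}.$$
We first show that
$$g_n\sqrt{K_n}\le\sqrt e\,\bar g_n. \tag{15}$$
This is clear if $K_n=e$. Otherwise let $(K_nt_1,\dots,K_nt_n)$ attain $\tilde\theta_n$, so $\sum_it_i=2+2\Theta/n$. Choose $j\in\{0,\dots,n\}$ to maximise
$$P_j=\Pi_{n-j}\prod_{i\le j}(1+t_i).$$
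Put $k=n-j$, $s_i=t_i/(1+t_i)$ and $u=s_1+\dots+s_j$.

We claim that $u\ge1/2$. If $j\ge n/2$, then $\sum_{i\le j}t_i\ge1$ by monotonicity. If $j<n/2$, the inequalities $P_i\le P_j$ for $i>j$ say that $(t_{j+1},\dots,t_n)$ is feasible in the definition of $\theta_k$. Then $\sum_{i>j}t_i\le\Theta/k\le2\Theta/n$, and again $\sum_{i\le j}t_i\ge1$. The claim follows because $t/(1+t)$ is increasing and subadditive.

Next, $u\ge\omega_{k+1}+\dots+\omega_n$. To prove this, write $s_i=1-e^{-a_i}$ and $\omega_{n-i+1}=1-e^{-b_i}$. The inequalities $P_{i-1}\le P_j$ say that $\sum_{l=i}^j(b_l-a_l)\le0$ for $1\le i\le j$. Since $e^{-a_i}$ is positive and non-decreasing in $i$, concavity and summation by parts give
$$\sum_{i\le j}(\omega_{n-i+1}-s_i)\le\sum_{i\le j}e^{-a_i}(b_i-a_i)\le0 .$$

Finally, $P_j\ge P_0$ and $U_k/U_n\ge\prod_{i\le j}(1+K_nt_i)$. Thus
$$\frac{g_k}{g_n}\ge\prod_{i\le j}\frac{1+K_nt_i}{1+t_i}=\prod_{i\le j}\big(1+(K_n-1)s_i\big)\ge K_n^u\ge\sqrt{K_n}\,e^{u-1/2},$$
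which proves (15).

Now $\bar g_n=\max\{g_n,e^{-\omega_n}\bar g_{n-1}\}$, and in both cases
$$\omega_n\bar g_n\le\bar g_{n-1}-\bar g_n+2\pi_nU_n .$$
In the first case use $\omega_ng_n=\pi_nU_n$ and $\bar g_{n-1}\ge g_{n-1}\ge g_n-\pi_nU_n$. In the second use $e^{\omega_n}-1\ge\omega_n$. Summing, and noting that $\bar g_0=\pi_0U_0$, we get $\sum_{n=1}^m\omega_n\bar g_n\le2\hat Z$. By (15), $\sum_{n=1}^m\pi_nU_n\sqrt{K_n}\le2\sqrt e\,\hat Z$, and the lemma follows. ∎

Combining (10), (11) and Lemmas 2 and 3 gives $\Lambda(A)^2\le19200\,e\,(\Theta+m)$. By Lemma 1, the upper bound in Theorem 1 is proved.

## 4 Lower bounds

### 4.1 Densities depending on hidden types

Let $E$ be a finite set of types. Let $\psi\ge0$ be a non-increasing function on the finite multisets of $E$, with $\psi(\emptyset)>0$. For a distribution $p$ on $E$, let $Z(p)$ be the mean of $\psi$ on $N\sim\pi$ independent types from $p$.

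Divide $S$ into $k$ cells of measure $1/k$, and give the cells independent types from $p$. Let $\phi(x)$ be the value of $\psi$ on the types of the points of $x$. This random $\phi$ satisfies (ii). By the law of large numbers and continuity of $Z$,
$$\kappa(\{\emptyset\})\to\pi_0\psi(\emptyset)/Z(p)\quad\text{in probability as }k\to\infty. \tag{16}$$

The next lemma is an instance of Le Cam's two-point method (see Tsybakov 2009). Write $d^2(p,p')=\sum_{b\in E}\big(\sqrt{p(b)}-\sqrt{p'(b)}\big)^2$.

**Lemma 4.** *If $Z(p')\ge9Z(p)$, then $M(\pi)\ge1/(100\,d^2(p,p'))$.*

*Proof.* Increase $\psi(\emptyset)$ by $3Z(p)/\pi_0$; this preserves monotonicity. The limit in (16) is then at least $3/4$ under $p$ and at most $1/3$ under $p'$.

Consider a perfect sampler with $\sup_\phi\mathbb E\tau=M'<\infty$, and let $r=\lfloor10M'\rfloor$. Let $F$ be the event that it returns $\emptyset$ after at most $r$ points. Since $\mathbb P(\tau>r)\le1/10$, the probabilities of $F$ under $p$ and $p'$ differ by at least $3/4-1/10-1/3-o(1)=19/60-o(1)$.

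The run up to $r$ points can be simulated from $r$ independent types, by giving each cell the next unused type when it is first visited. Hence the difference is at most the total variation distance between $p^{\otimes r}$ and $p'^{\otimes r}$, which is at most $\sqrt r\,d(p,p')$. So $10M'd^2(p,p')\ge(19/60)^2>1/10$. ∎

### 4.2 Two constructions

Fix $n$, and let $(t_1,\dots,t_n)$ attain $\theta_n$.

#### 4.2.1 One rare type

Suppose that $t_1\ge16$, so $\rho=\pi_n/\Pi_{n-1}\ge t_1\ge16$. Let $E=\{0,1\}$, and let $\psi$ indicate that at most $n-1$ points have type 0. Take $p(1)=0$ and $p'(1)=h=16/(n\rho)\le1/n$. Then $Z(p)=\Pi_{n-1}$ and
$$Z(p')\ge\Pi_{n-1}+\pi_n\big(1-(1-h)^n\big)\ge\Pi_{n-1}+\pi_nnh/2=9\Pi_{n-1}.$$
Since $d^2(p,p')\le2h$, Lemma 4 gives
$$M(\pi)\ge nt_1/3200. \tag{17}$$

#### 4.2.2 A hierarchy of types

Suppose that $\theta_n\ge280\max\{1,t_1\}$. Let $E=\{1,\dots,n,*,\dagger\}$ and $s_i=t_i/2$. Define
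$$f(i)=1+s_i,\quad f(*)=1,\quad f(\dagger)=0,\qquad p(i)=\frac1{4n(1+s_i)},\quad p(*)=\frac34,$$
with the remaining mass of $p$ placed on $\dagger$. Then
$$\sum_Epf=1,\qquad\sum_Ep(f-1)^2=\frac{\theta_n}{8n}.$$

Call an $n$-element multiset *admissible* if, for each $i$, at most $i$ of its elements lie in $\{1,\dots,i\}$. Let $\psi(y)$ be the maximum of $\prod_{b\in x}f(b)$ over admissible $x\supseteq y$, and let $\psi(y)=0$ if there is no such $x$. This function is non-increasing, and $\psi(\emptyset)>0$.

In an admissible multiset the $i$th largest value of $f$ is at most $1+s_i$. Hence, if $|y|=n-j$,
$$\psi(y)\le Q_j\prod_{b\in y}f(b),\qquad\text{where }Q_j=\prod_{i\le j}(1+s_i).$$
Put $Q'_j=\prod_{i\le j}(1+t_i)$. Feasibility gives $\Pi_{n-j}\le\Pi_n/Q'_j$, so
$$Z(p)\le\sum_{j=0}^n\pi_{n-j}Q_j=\Pi_n+\sum_{j=1}^n\Pi_{n-j}\,s_jQ_{j-1}\le\Pi_n+\Pi_n\sum_{j=1}^n\Big(\frac{Q_{j-1}}{Q'_{j-1}}-\frac{Q_j}{Q'_j}\Big)\le2\Pi_n .$$

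Now let $\epsilon=280/\theta_n\le1$ and $p'=p\,(1+\epsilon(f-1))$. This is a probability distribution with $\sum_Ep'f=1+35/n$. Since $\epsilon s_i\le1$, the distribution $p''\propto p'f$ gives mass at most $1/(2n)$ to each of $1,\dots,n$.

Generate $n$ types from $p''$ by inversion from independent uniform variables, with empirical distribution function $F_n$. If the result is not admissible, then $F_n(v)>2v$ for some $v=i/(2n)$. As $F_n(v)/v$ is a reversed martingale with mean 1, Doob's inequality bounds the probability of this by $1/2$. Because $\psi$ is non-increasing, it follows that
$$Z(p')\ge\Pi_n(1+35/n)^n/2\ge18\Pi_n\ge9Z(p).$$
Moreover, $d^2(p,p')\le\epsilon^2\sum_Ep(f-1)^2=9800/(n\theta_n)$. Lemma 4 gives
$$M(\pi)\ge10^{-6}\,n\theta_n. \tag{18}$$

#### 4.2.3 Conclusion

Taking $\phi\equiv1$ shows that $M(\pi)\ge\mu$. If $\theta_n\ge280\max\{1,t_1\}$, then (18) holds. If not, and $t_1\ge16$, then $t_1>\theta_n/280$, and (18) follows from (17).

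In the remaining case $\theta_n<4480$. Then $n\theta_n\le17920\mu$, directly if $n<4\mu$ and by Remark (c) otherwise. So (18) holds for all $n$, and the proof of Theorem 1 is complete.

## 5 Thinning the reference process

Call $\pi$ *self-thinning* if there is a perfect thinning rule for $\nu_\pi$ itself. In that case $M(\pi)=\mu$. Recall that $\pi$ is *compound geometric* if it is the distribution of a sum of $J$ independent, identically distributed, positive cluster sizes, where $J$ is independent of these and $\mathbb P(J=j)=(1-q)q^j$, $j\ge0$. Kaluza (1928) proved that if $\pi$ is positive and log-convex with generating function $G$, then $1-\pi_0/G$ has non-negative coefficients. Thus such a $\pi$ is compound geometric.

**Theorem 2.** *Let $\pi$ satisfy (i), with $\pi_0<1$.*

*(1) If $\pi$ is compound geometric, it is self-thinning.*

*(2) If $\pi$ is log-concave (without gaps in its support) and self-thinning, it is geometric.*

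*(3) If $\pi$ is Poisson, there is no perfect thinning rule for any Poisson process $\nu_\sigma$, whatever its mean.*

Part (1) is the sampler of Berthelsen & Møller (2002), run on clusters in place of points. Split the reference pattern into clusters $y_1,\dots,y_J$, using the conditional distribution of the cluster sizes given their sum. Start from $x=\emptyset$. At step $i$, replace $x$ by $x\cup y_i$ with probability $\phi(x\cup y_i)/\phi(x)$, and by $\emptyset$ otherwise. Return the final state.

To verify this, consider the Markov chain which makes such an update with probability $q$ and otherwise jumps to $\emptyset$. Looking back to the last of these forced jumps shows that the output follows its invariant distribution. That distribution is proportional to the mean occupation measure of an excursion from $\emptyset$. The contribution of step $j$ to this measure is $q^j\phi/\phi(\emptyset)$ times the distribution of a union of $j$ clusters. Summing over $j$ gives a multiple of $\phi\,\nu_\pi$.

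For parts (2) and (3) we adapt the analyticity argument used for Bernoulli factories by Nacu & Peres (2005).

**Lemma 5.** *Suppose that there is a perfect thinning rule for $\nu_\sigma$, and that $G$ and the generating function of $\sigma$ have radius of convergence at least $R\in(1,\infty]$. Then neither $G(z)$ nor $G(z)+(1-z)G'(z)$ vanishes in $\{z\in\mathbb C:|z|+|1-z|<R\}$.*

*Proof.* Use Section 4.1 with $E=\{0,1\}$ and $p(0)=z\in[0,1]$. Let $\psi$ indicate that no point, respectively at most one point, has type 1. Then $Z(z)$ is the first, respectively the second, function in the statement.

The probability that the rule returns $\emptyset$ is determined by the positions and types of the points. As $k\to\infty$, the points lie in distinct cells with probability tending to 1, and their types are then independent. Hence, by (16),
$$\frac{\pi_0}{Z(z)}=\sum_{n=0}^\infty\sigma_n\sum_{j=0}^nb_{nj}\binom njz^j(1-z)^{n-j},\qquad0\le z\le1,$$
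with coefficients $b_{nj}\in[0,1]$ not depending on $z$. The inner sum has modulus at most $(|z|+|1-z|)^n$. So the right side is analytic in the stated convex region, and so is $Z$. Their product equals $\pi_0$ throughout the region, and $Z$ cannot vanish there. ∎

Let $\pi$ be log-concave and $Z(z)=G(z)+(1-z)G'(z)$, so $Z(1)=1$. The ratios $\pi_{n+1}/\pi_n$ decrease to a limit $q<1$, where $q=0$ if the support is finite.

Suppose first that $q>0$ and $\pi$ is not geometric. Then $G$ has radius of convergence $R=1/q$, and $(1-qz)G(z)$ is non-constant with non-negative coefficients. Thus $G'(z)/G(z)>1/(R-z)$ for $0<z<R$. At $z=(R+1)/2$ this gives $Z(z)<0$. So $Z$ has a zero in $(1,(R+1)/2)$, and Lemma 5 excludes $\sigma=\pi$.

Suppose next that $q=0$, so $G$ is entire. If $\pi_2=0$, then $G$ is linear and non-constant, and has a zero. Otherwise
$$Z(z)=\pi_0+\pi_1+\sum_{n\ge2}\pi_nz^{n-1}\big(n-(n-1)z\big)\to-\infty\quad\text{as }z\to\infty,$$
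so $Z$ has a zero. In both cases Lemma 5 excludes every $\sigma$ with an entire generating function. This proves (2) and (3).

**Example 4:** The negative binomial distribution is log-convex for $\alpha\le1$, and it is log-concave and not geometric for $\alpha>1$. So it is self-thinning if and only if $\alpha\le1$, which is exactly the range covered by the birth-and-catastrophe sampler.

For Poisson $\pi$, every $\kappa$ is stochastically dominated by $\nu_\pi$. By part (3), no rule which sees $\phi$ only on subsets of a Poisson pattern can realise this domination for all $\phi$. By Theorem 1, a suitable non-Poisson pattern with mean size of order $\beta+\beta^2$ can be thinned to every $\kappa$, and no smaller order is possible.
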